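# Reliability of Erasure Coded Storage with Independent Disks in Steady State: When the Two Means Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliability of a storage system is usually predicted by a Markov model, although real lifetimes and repair durations are not exponential. We study the error of this prediction for an arbitrary erasure code, assuming that the disks are in steady state and that they fail and are repaired independently.

Fix finitely many disk types that satisfy a logarithmic mixing condition, for instance Weibull lifetimes with Weibull or constant repairs. We prove that the ratio of the true data loss probability to the Markov prediction tends to one as the predicted mean time to data loss grows. The convergence is uniform over all codes, block lengths and time windows, and the logarithmic condition is sharp.

Two further results need no mixing. If the disks share a mean lifetime and a mean repair duration, the ratio never exceeds 3.7. For windows no longer than the smallest mean lifetime, constant durations are the exact worst case, and the worst-case probability is a normalized volume of a union of polytopes.

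## I. Introduction

An erasure coded storage system loses data when the disks that are down at some instant form a pattern that the code cannot correct. Let $F(t)$ be the probability that this happens during $[0,t]$, so that $R(t)=1-F(t)$ is the reliability function. The customary estimate replaces every lifetime and repair duration by an exponential variable with the same mean. One computes the mean time to data loss (MTTDL) $M$ of the resulting Markov chain and reports $R(t)\approx e^{-t/M}$ [2], [3]. Field measurements reject the exponential assumption [4], so this estimate needs a justification.

Vaishampayan and Campello [1] studied $F(t)$ directly for MDS codes, in a model where a new failure restarts the repairs in progress. They obtained a limiting formula for general distributions and observed that constant repair is the worst case in that limit, for a class of failure distributions. They also derived upper bounds from set avoidance probabilities and polytope volumes. Aggarwal [5] computed Laplace transforms for restarted constant repairs.

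We pursue the questions of [1] for the other architecture described there, in which repairs do not interrupt one another. For this architecture, it is classical that the steady-state frequency of system failures depends on the distributions only through their means. It is also classical that the time to first failure is nearly exponential when the components are highly available [6, Ch. 4]. Related approximations and insensitivity results appear in [7], [8] and, for storage, in [9]. These approximations concern fast repair, where a loss typically comes from one short run of failures. They do not cover a designer who keeps the disks and strengthens the code. Many disks may then be down at once, and the frequency of system failures may exceed $1/M$ by an unbounded factor. For exponential components, bounds on the distribution of the time to first failure are given in [10], [11].

Write $\tilde F(t)$ for the data loss probability of the Markov model. For independent disks in steady state, our contributions are as follows.

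1. **The Markov model is asymptotically exact for every code** (Theorem 3). Fix finitely many disk types whose memory decays as $o(1/\log s)$, in the sense of Definition 1. Uniformly over all systems built from them,
$$\sup_{t\ge0}\left|\frac{F(t)}{\tilde F(t)}-1\right|\longrightarrow0\qquad\text{as }M\to\infty. \tag{1}$$
Repair need not be fast, and the code need have no symmetry. The logarithmic rate cannot be relaxed (Proposition 2).

2. **The Markov model is never too optimistic by more than a constant** (Theorem 2). If the disks have a common mean lifetime and a common mean repair duration, then for every code, all distributions and all $t$,
$$F(t)\le3.7\,\tilde F(t). \tag{2}$$

3. **The worst case is determined exactly** (Theorem 1). If $t$ is at most the smallest mean lifetime, then among all distributions with the given means, constant durations maximize $F(t)$. The maximum is the normalized volume of an error region with one failure per disk.

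The closest analogue of (1) known to us concerns stationary Gaussian processes. Their high maxima depend only on the local covariance, under a logarithmic condition at large lags [12], [13]. Here the target is an arbitrary increasing subset of a cube of unbounded dimension, so no explicit local calculation is available. We replace it by comparisons of set avoidance probabilities, a Fourier estimate and a strong data processing inequality.

Sec. II states the model. Sec. III develops the comparison method and finds the worst case. Sec. IV proves (2), and Sec. V proves (1). Sec. VI examines the assumptions, and Sec. VII concludes. Three supporting proofs are in the appendices.

## II. Assumptions, Problem Statement and an Example

There are $n$ disks. Let $X_i(s)=1$ if disk $i$ is down at time $s$, and $X_i(s)=0$ otherwise. Paths are right-continuous, with finitely many jumps on bounded intervals.

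The code enters only through its set $\mathcal A\subset\{0,1\}^n$ of uncorrectable patterns. This set is nonempty, excludes the zero vector, and is increasing: further failures never make a pattern correctable. Any code with a fixed placement of its symbols has this form. A "disk" may also stand for a server or a rack on which several symbols depend.

For a set of times $I$, let $\mathcal D(I)$ be the event that $X(s)\in\mathcal A$ for some $s\in I$. Thus $F(t)=P(\mathcal D([0,t]))$.

> Unless stated otherwise, the processes $X_1,\dots,X_n$ are independent and stationary. All up and down periods are finite, and disk $i$ has a finite mean number $\nu_i>0$ of failures per unit time.

Successive periods of one disk may be dependent. The model differs from that of [1, Sec. III], where the pooled failures form a renewal process and repairs restart.

Put $q_i=P(X_i(0)=1)$ and $p_i=1-q_i$, and let $\pi$ be the law of $X(0)$. Let $Y_i$ and $Z_i$ be a typical lifetime and repair duration, in the Palm sense. Their means are $1/\lambda_i=p_i/\nu_i$ and $\tau_i=q_i/\nu_i$. Define
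$$\kappa_i=\lambda_i+\frac1{\tau_i}=\frac{\nu_i}{p_iq_i},\qquad \kappa_-=\min_i\kappa_i,\qquad\kappa_+=\max_i\kappa_i .$$

The *Markov model* is the stationary system with the same $\mathcal A$ and exponential durations of the same means. Equivalently, disk $i$ redraws its state from the Bernoulli$(q_i)$ law at rate $\kappa_i$. Its data loss probability is $\tilde F(t)$, and its MTTDL is $M=\int_0^\infty(1-\tilde F(t))\,dt$. The problem is to compare $F$ with $\tilde F$. All logarithms are natural.

**Example 1.** Take an $(n,k)$ MDS code and equal means. Let $\pi_j=\binom nj q^jp^{n-j}$ and $\Pi_j=\pi_0+\dots+\pi_j$. In the Markov model, the number of down disks is a birth and death chain. Its mean passage time from $j$ to $j+1$ is $\Pi_j/((n-j)\lambda\pi_j)$, and it starts at or below $j$ with probability $\Pi_j$. Hence
$$M=\sum_{j=0}^{n-k}\frac{\Pi_j^2}{(n-j)\lambda\pi_j}. \tag{3}$$
For any distributions, the mean number of entrances into $\mathcal A$ per unit time is $\Phi=k\lambda\pi_{n-k}$. This gives the classical bound
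$$F(t)\le\pi(\mathcal A)+\Phi t. \tag{4}$$

## III. Set Avoidance and the Worst Case for Given Means

### A. A Comparison Lemma

For a finite set of times $C$, define
$$H_i(C)=P\big(X_i(s)=1\text{ for some }s\in C\big).$$
Thus $1-H_i(C)$ is the probability that the down periods of disk $i$ avoid $C$. The next lemma adapts a replacement argument used in percolation by McDiarmid [14] and Kuulasmaa [15]. It does not require stationarity.

**Lemma 1.** *Consider two systems of independent disks with the same $\mathcal A$, and a compact interval $I$. If $H_i(C)\le H_i'(C)$ for all $i$ and all finite $C\subset I$, then $P(\mathcal D(I))\le P'(\mathcal D(I))$.*

*Proof.* Fix a finite $J\subset I$, and replace the disks of the first system by those of the second, one at a time. When replacing disk $i$, condition on all the others. If they cause a loss at some time in $J$ even with disk $i$ up, the replacement has no effect. Otherwise, let $C\subset J$ consist of the times at which a loss would occur with disk $i$ down. The conditional probability of $\mathcal D(J)$ changes from $H_i(C)$ to $H_i'(C)$. So no replacement decreases the probability of $\mathcal D(J)$.

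Now let $J$ increase to a dense subset of $I$ containing its right endpoint. By right-continuity, $\mathcal D(J)$ increases to $\mathcal D(I)$. ∎

For a stationary disk, put $\zeta_i(d)=P(X_i(0)=0,X_i(d)=1)$. If $C$ is nonempty and has diameter $d$, then
$$q_i+\zeta_i(d)\le H_i(C)\le q_i+\nu_id. \tag{5}$$
The lower bound inspects only the two extreme points of $C$. For the upper bound, the disk must be down at the first point or fail within the next $d$ time units. In the Markov model, $\zeta_i(d)=p_iq_i(1-e^{-\kappa_id})$.

### B. The Error Region

Let $\mathcal R_t$ be the set of $x\in\prod_i(-\tau_i,1/\lambda_i]$ such that
$$\big(\mathbf 1\{x_i\le s<x_i+\tau_i\}\big)_{i=1}^n\in\mathcal A\quad\text{for some }s\in[0,t].$$
Membership depends only on the ordering of the numbers $0,t,x_i,x_i+\tau_i$, so $\mathcal R_t$ is a finite union of polytopes. It is the counterpart, for uninterrupted repair, of the error region in [1, Sec. V].

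**Theorem 1.** *For $0\le t\le\min_i1/\lambda_i$,*
$$F(t)\le\nu_1\cdots\nu_n\operatorname{vol}\mathcal R_t .$$
*Equality holds when all lifetimes and repair durations are constant.*

*Proof.* Let $C=\{s_1<\dots<s_m\}\subset[0,t]$. A down period $[x,x+z)$ meets $C$ exactly when $x\in C+(-z,0]$. This set has length
$$v_C(z)=z+\sum_{j<m}\min(z,s_{j+1}-s_j),$$
which is concave in $z$. By Campbell's formula, the expected number of down periods of disk $i$ that meet $C$ is $\nu_iE\,v_C(Z_i)$. Jensen's inequality gives $H_i(C)\le\nu_iv_C(\tau_i)$.

With constant durations, disk $i$ is periodic with period $1/\nu_i=\tau_i+1/\lambda_i$. It has exactly one failure instant $x_i$ in $(-\tau_i,1/\lambda_i]$, and $x_i$ is uniform there. Since $t\le1/\lambda_i$, no other down period meets $[0,t]$. Hence $H_i(C)=\nu_iv_C(\tau_i)$ for this disk, and the system loses data exactly when $x\in\mathcal R_t$. Lemma 1 completes the proof. ∎

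## IV. An Upper Bound for General Failure and Repair Distributions

### A. The Markov Model

In this subsection, means and inner products are taken under $\pi$. Let $\mathcal L$ be the generator of the Markov model. The functions
$$\chi_S(x)=\prod_{i\in S}\frac{x_i-q_i}{\sqrt{p_iq_i}},\qquad S\subset\{1,\dots,n\},$$
form an orthonormal basis, and $-\mathcal L\chi_S=\kappa_S\chi_S$ with $\kappa_S=\sum_{i\in S}\kappa_i$. Write $\hat f(S)=\langle f,\chi_S\rangle$.

Let $\gamma>0$ be the minimum of $\langle f,-\mathcal Lf\rangle$ over unit vectors $f$ that vanish on $\mathcal A$. Taking absolute values does not increase this form, so there is a minimizer $\psi\ge0$. Define $c=\operatorname{Var}(\psi)/\gamma>0$. Then
$$\sum_S\kappa_S\hat\psi(S)^2=\gamma,\qquad\sum_{S\ne\emptyset}\hat\psi(S)^2=c\gamma,\qquad(E\psi)^2=1-c\gamma. \tag{6}$$

We shall also use $g=(\mathcal L+\gamma)\psi$. It vanishes off $\mathcal A$ by the eigenvalue equation. On $\mathcal A$ it is nonnegative, because $\psi$ attains its minimum value $0$ there. Its coefficients are
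$$\hat g(S)=(\gamma-\kappa_S)\hat\psi(S). \tag{7}$$

Finally, set
$$\alpha=\min_i\kappa_i\,\frac{p_i-q_i}{\log(p_i/q_i)}\le\frac{\kappa_-}2,$$
where the fraction is read as $1/2$ if $p_i=q_i$. Part (i) of the next lemma is standard [11].

**Lemma 2.** *(i) The function $\tilde F$ is concave, $c\le1/\kappa_-$, and*
$$e^{-\gamma t}\ge1-\tilde F(t)\ge(1-c\gamma)e^{-\gamma t}. \tag{8}$$
*In particular, $\tilde F(t)\le\gamma(t+c)$ and $1-c\gamma\le\gamma M\le1$.*

*(ii) If $\kappa_-M>1$, then $c\le9/(\alpha\log(\kappa_-M))$.*

*Proof.* The generator of the chain killed on $\mathcal A$ is self-adjoint. Its spectral expansion gives $1-\tilde F(t)=\sum_ja_je^{-\gamma_jt}$, with $a_j\ge0$, $\sum_ja_j\le1$ and $\gamma_j\ge\gamma$. The eigenfunction $\psi$ contributes the term $(E\psi)^2e^{-\gamma t}$. This proves concavity and (8). The bound $c\le1/\kappa_-$ follows from (6). Part (ii) is proved in Appendix A. ∎

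### B. Comparison with a Faster Markov Model

**Lemma 3.** *Let $u>0$ and $h=(1-e^{-\kappa_+u})/\kappa_+$. For $0\le t\le h$,*
$$F(t)\le\tilde F(ut/h)\le(u/h)\tilde F(t).$$

*Proof.* Run the Markov model at speed $a=u/h>1$. The concave function $1-e^{-ax}-x$ vanishes at $0$ and at $\kappa_+h$, so it is nonnegative between them. For a set $C$ of diameter $d\le h$, two applications of (5) give
$$H_i(C)\le q_i+p_iq_i\kappa_id\le q_i+p_iq_i(1-e^{-a\kappa_id})\le H_i'(C),$$
where $H_i'$ refers to the faster model. Apply Lemma 1 and the concavity of $\tilde F$. ∎

**Theorem 2.** *Let $\Lambda(t)=-\log(1-\tilde F(t))$. For every system and every $t\ge0$,*
$$F(t)\le\big(1+\sqrt{\kappa_+c}\,\big)^2\Lambda(t), \tag{9}$$
*where $c$ is bounded as in Lemma 2. If all $\kappa_i$ are equal, then $F(t)\le3.7\,\tilde F(t)$.*

*Proof.* By stationarity,
$$F(t+s)-F(t)=P\big(\mathcal D((0,s])\setminus\mathcal D([-t,0])\big),$$
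which is nonincreasing in $t$. Since $F$ is also monotone, it is concave.

Take $u$ and $h$ as in Lemma 3. For $t\ge h$, concavity and Lemmas 2 and 3 give
$$F(t)\le\frac thF(h)\le\frac th\gamma(u+c)\le\frac{u+c}h\Lambda(t).$$
For $t\le h$, the final bound follows from Lemma 3 and $\tilde F\le\Lambda$. With $x=\kappa_+u$ and $b=\kappa_+c$, we have
$$\frac{u+c}h=\frac{x+b}{1-e^{-x}}\le(x+b)\Big(1+\frac1x\Big).$$
Choosing $x=\sqrt b$ proves (9).

If the $\kappa_i$ are equal, then $b\le1$, and $x=1$ gives $F\le\min(1,3.17\Lambda)$. The ratio $\min(1,3.17\Lambda)/(1-e^{-\Lambda})$ is largest at $\Lambda=1/3.17$, where it is less than $3.7$. ∎

**Remark 1.** The constant cannot be lowered below $e/(e-1)\approx1.58$. For a single disk with constant durations and $t=1/\lambda$, we have $F(t)=1$ and $\tilde F(t)=1-p/e$, and $p$ may be arbitrarily close to $1$.

The same method gives a bound for disks that start new.

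**Corollary 1.** *Suppose the disks are independent and up at time $0$, but not necessarily stationary. For each disk, assume that the failure instants have intensity at most $\nu$ at all times. Assume also that its repair durations have a common law with mean $\tau<1/\nu$, and that each is independent of its starting instant. Then*
$$F(t)\le3.17\,(t+\tau)/M,$$
*where $M$ belongs to the Markov model with failure frequency $\nu$ and mean repair duration $\tau$.*

*Proof.* Counting down periods as in Theorem 1 gives $H_i(C)\le\nu(\tau+d)=q+\nu d$, with $q=\nu\tau$. This is all that Lemma 3 uses. Taking $u=1/\kappa$, every window of length $h=(1-e^{-1})/\kappa\le\tau$ has loss probability at most $\tilde F(u)\le2/(\kappa M)$. Cover $[0,t]$ by at most $1+t/h$ such windows. ∎

## V. Limiting Behavior for Arbitrary Codes

### A. Statement

**Definition 1.** A disk law is *log-mixing* if there are $w>0$ and a function $\eta(s)=o(1/\log s)$ with the following property. For all large $s$, the conditional law of $(X_i(v))_{v\ge s}$ given $(X_i(v))_{0\le v\le w}$ has a version any two of whose values are within total variation distance $\eta(s)$.

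Averaging shows that the property persists when $w$ is decreased. A finite collection of such laws therefore admits a common $w$ and $\eta$.

Recall that a distribution is *spread out* if some convolution power of it has an absolutely continuous component.

**Proposition 1.** *Consider a stationary alternating renewal disk with independent lifetimes $Y$ and repair durations $Z$ of finite mean. If $Y+Z$ is spread out and $E(Y+Z-s)^+=o(1/\log s)$, then the disk is log-mixing.*

The proof is in Appendix C. The hypotheses hold for Weibull lifetimes of any shape, combined with any repair law for which $E[Z\log Z]<\infty$.

**Theorem 3.** *Fix a finite collection of log-mixing disk laws. Consider any sequence of systems whose disks have laws in this collection and for which $M\to\infty$. Then*
$$\boxed{\ \sup_{t\ge0}\left|\frac{F(t)}{\tilde F(t)}-1\right|\longrightarrow0.\ }$$
*Moreover, for every fixed $t_0>0$, $F(t)/(1-e^{-t/M})\to1$ uniformly for $t\ge t_0$.*

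Since the sequence is arbitrary, the convergence is uniform over all such systems. In the rest of this section, limits are taken along the sequence, and constants may depend on the collection. By Lemma 2,
$$\gamma\to0,\qquad c\to0,\qquad\gamma M\to1. \tag{10}$$
We treat short, bounded and long windows in turn.

### B. Short Windows

**Lemma 4.** *For every $\delta\in(0,1)$ there are $d_0>0$ and $\sigma\in(0,1)$ such that, for every law in the collection, $\zeta_i(d)\ge(1-\delta)\nu_id$ for $d\le d_0$, and $\zeta_i(d)\ge\sigma$ for $d\ge d_0$.*

*Proof.* It suffices to treat one law. Count the indices $0\le j<\lfloor1/d\rfloor$ with $X_i(jd)=0$ and $X_i((j+1)d)=1$. The mean of this count is $\lfloor1/d\rfloor\zeta_i(d)$. As $d\to0$, the count eventually includes every failure in $(0,1)$. Fatou's lemma gives $\liminf\zeta_i(d)/d\ge\nu_i$, which proves the first claim.

Stationarity gives $P(X_i(0)\ne X_i(d))=2\zeta_i(d)\le2\nu_id$, so $\zeta_i$ is continuous. Mixing gives $\zeta_i(d)\to p_iq_i$ as $d\to\infty$. If $\zeta_i$ vanished at some $d>0$, it would vanish at every multiple of $d$, contradicting this limit. The second claim follows. ∎

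**Lemma 5.** *For every $\delta\in(0,1)$ there is $t_1>0$ such that $|F(t)/\tilde F(t)-1|\le\delta$ for all $t\le t_1$ and all systems built from the collection.*

*Proof.* The upper bound is Lemma 3 with $u$ small. For the lower bound, run the Markov model at speed $1-\delta$. By (5) and Lemma 4, for sets of diameter $d\le d_0$ it satisfies
$$H_i'(C)\le q_i+(1-\delta)\nu_id\le H_i(C).$$
Hence $F(t)\ge\tilde F((1-\delta)t)\ge(1-\delta)\tilde F(t)$ for $t\le d_0$. ∎

### C. Bounded Windows

To bound $F$ from below on longer windows, we compare with a system in which most disks never change state and the others change rapidly.

**Lemma 6.** *For every fixed $t>0$, $F(t)/\gamma\to t$. Also $F(t)=O(\gamma(t+1))$, uniformly in $t$.*

*Proof.* By (8), $\Lambda(t)\le\gamma t-\log(1-c\gamma)$. With (9) and (10), this gives
$$F(t)/\gamma\le(1+o(1))\,t+o(1), \tag{11}$$
where the $o(1)$ terms do not depend on $t$. It remains to prove the lower bound.

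*The auxiliary system.* Fix $\delta\in(0,1/2)$ and take $\sigma$ from Lemma 4. Label each disk independently as active, with probability $\sigma$, or frozen. A frozen disk keeps a single Bernoulli$(q_i)$ state forever. An active disk is a stationary Markov disk that redraws its state at rate $(1-\delta)\kappa_i/\sigma$. Call this system $X'$. By (5) and Lemma 4,
$$H_i'(C)\le q_i+\min\{\sigma,(1-\delta)\nu_id\}\le q_i+\zeta_i(d)\le H_i(C).$$
Its loss probability $F'$ therefore satisfies $F'(t)\le F(t)$ for all $t$.

*An energy bound.* Together with its labels, $X'$ is a finite reversible Markov chain. Let $\mathcal L'$ be its generator, and use its stationary law for inner products. Let $T$ be the first time that $X'\in\mathcal A$, and put $\varphi(y)=E_ye^{-T}$. Then $\varphi=1$ on $\mathcal A$, and $(1-\mathcal L')\varphi=0$ off $\mathcal A$. Consequently
$$\langle\varphi,(1-\mathcal L')\varphi\rangle=\langle1,(1-\mathcal L')\varphi\rangle=E\varphi=\int_0^\infty e^{-t}F'(t)\,dt .$$
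The function $g$ in (7) is supported on $\mathcal A$, so $\langle g,\varphi\rangle=Eg=\gamma E\psi$. The Cauchy–Schwarz inequality for the positive operator $1-\mathcal L'$ yields
$$\gamma^2(1-c\gamma)\le\langle g,(1-\mathcal L')^{-1}g\rangle\int_0^\infty e^{-t}F(t)\,dt. \tag{12}$$

*Evaluating the energy.* The correlation of $X_i'(0)$ and $X_i'(s)$ is
$$\varrho_i(s)=1-\sigma+\sigma e^{-(1-\delta)\kappa_is/\sigma}.$$
By independence of the disks,
$$\langle g,(1-\mathcal L')^{-1}g\rangle=\sum_S\hat g(S)^2J_S,\qquad J_S=\int_0^\infty e^{-s}\prod_{i\in S}\varrho_i(s)\,ds .$$
Each $\varrho_i$ is positive and decreasing, with $\varrho_i(0)=1$ and $\varrho_i'(0)=-(1-\delta)\kappa_i$. Put $\beta=1-2\delta$. There is $s_0>0$, common to the collection, such that $\varrho_i(s)\le e^{-\beta\kappa_i\min(s,s_0)}$ for all $s$. For $S\ne\emptyset$ it follows that
$$J_S\le\frac1{\beta\kappa_S}+e^{-\beta s_0\kappa_S},\qquad\text{so}\qquad\kappa_S^2J_S\le\frac{\kappa_S}\beta+B,$$
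where $B=\sup_{x>0}x^2e^{-\beta s_0x}$ does not depend on the system.

Eventually $\gamma\le\kappa_-$. Then (7) gives $|\hat g(S)|\le\kappa_S|\hat\psi(S)|$ for $S\ne\emptyset$. Using (6),
$$\langle g,(1-\mathcal L')^{-1}g\rangle\le\gamma^2+\gamma/\beta+Bc\gamma .$$
Insert this in (12), use (10), and then let $\delta\to0$. We obtain
$$\liminf\int_0^\infty e^{-t}\frac{F(t)}\gamma\,dt\ge1=\int_0^\infty e^{-t}t\,dt. \tag{13}$$

By (11), the positive part of $F(t)/\gamma-t$ tends to zero in $L^1(e^{-t}dt)$. By (13), so does the negative part. The functions $F/\gamma$ are monotone and their limit is continuous, so they converge at every $t>0$. ∎

### D. Long Windows

We next show that the system forgets a loss event. The number of disks can be arbitrarily large compared with $M$, so we cannot wait until each disk has forgotten its past. The following lemma bounds the retained information without reference to $n$. Here $D(\cdot\|\cdot)$ denotes relative entropy.

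**Lemma 7.** *Let $\mathcal E$ be an event of positive probability determined by $(X(v))_{0\le v\le w}$. Let $V=(X(v))_{v\ge s}$, with $s$ large enough for Definition 1. Then*
$$D(P_{V|\mathcal E}\,\|\,P_V)\le\eta(s)\log\frac1{P(\mathcal E)}.$$

The proof is in Appendix B.

**Lemma 8.** *For every fixed $\theta\in(0,w/2]$, $F(j\theta)/(1-e^{-\gamma j\theta})\to1$ uniformly over integers $j\ge1$.*

*Proof.* Let $\mathcal E=\mathcal D([0,\theta))\setminus\mathcal D([\theta,2\theta])$, and write $\varepsilon=P(\mathcal E)$ and $Q=P(\cdot\,|\,\mathcal E)$. By Lemma 6,
$$\varepsilon=F(2\theta)-F(\theta)=(1+o(1))\gamma\theta.$$
For $t\ge\theta$, stationarity gives
$$R(t)-R(t+\theta)=\varepsilon\,Q\big(\mathcal D([2\theta,t+\theta])^c\big). \tag{14}$$
We show that the last factor is $R(t)+o(1)$, uniformly in $t$. Put $\ell=\gamma^{-1/2}$, so that $F(\ell)=O(\gamma^{1/2})$. Fix a large constant $K$, and divide the future into three parts.

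*Times in $[2\theta,K]$.* By Lemma 6,
$$Q(\mathcal D([2\theta,K]))\le\frac{P(\mathcal D([0,\theta])\cap\mathcal D([\theta,K]))}\varepsilon=\frac{F(\theta)+F(K-\theta)-F(K)}\varepsilon\to0 .$$

*Times in $[K,\ell]$.* Let $\mathcal B=\mathcal D([K,\ell])$. Apply Lemma 7 with $s=K$, and then data processing to the indicator of $\mathcal B$. This gives
$$Q(\mathcal B)\log\frac1{P(\mathcal B)}-\log2\le\eta(K)\log\frac1\varepsilon .$$
Since $P(\mathcal B)\le F(\ell)=O(\gamma^{1/2})$, we get $\limsup Q(\mathcal B)\le2\eta(K)$. As $K$ was arbitrary, the first two parts show that $Q(\mathcal D([2\theta,\ell]))\to0$.

*Times after $\ell$.* We have $\log(1/\varepsilon)\sim2\log\ell$, so $\eta(\ell)\log(1/\varepsilon)\to0$. By Lemma 7 and Pinsker's inequality, the laws of $(X(v))_{v\ge\ell}$ under $Q$ and $P$ are at total variation distance $o(1)$.

Read $[\ell,t+\theta]$ as empty if $t+\theta<\ell$. Uniformly for $t\ge\theta$, we now have
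$$
\begin{aligned}
Q\big(\mathcal D([2\theta,t+\theta])^c\big)&=Q\big(\mathcal D([\ell,t+\theta])^c\big)+o(1)\\
&=P\big(\mathcal D([\ell,t+\theta])^c\big)+o(1)\\
&=P\big(\mathcal D([\theta,t+\theta])^c\big)+o(1)=R(t)+o(1),
\end{aligned}
$$
where the third equality uses $F(\ell)\to0$.

Equation (14) therefore becomes
$$F((j+1)\theta)=(1-\varepsilon)F(j\theta)+(1+o(1))\varepsilon,$$
uniformly for $j\ge1$. Lemma 6 gives the initial value $F(\theta)=(1+o(1))\varepsilon$. Summing the recursion,
$$F(j\theta)=(1+o(1))\big(1-(1-\varepsilon)^j\big)$$
uniformly in $j$. Finally, $-\log(1-\varepsilon)\sim\gamma\theta$, and for $a,x>0$ the ratio $(1-e^{-ax})/(1-e^{-x})$ lies between $a$ and $1$. ∎

*Proof of Theorem 3.* Fix $t_0>0$ and $\delta\in(0,1)$, and choose $\theta=\min(w/2,\delta t_0)$. Every $t\ge t_0$ lies between two consecutive positive multiples of $\theta$, both in $[(1-\delta)t,(1+\delta)t]$. By monotonicity and Lemma 8, the ratio $F(t)/(1-e^{-\gamma t})$ is within $\delta+o(1)$ of $1$, uniformly for $t\ge t_0$. Since $\delta$ is arbitrary and $\gamma M\to1$, the second assertion follows.

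By (8),
$$1\le\frac{\tilde F(t)}{1-e^{-\gamma t}}\le1+\frac{c\gamma}{e^{\gamma t}-1}\le1+\frac ct .$$
As $c\to0$, we obtain $F/\tilde F\to1$ uniformly on every interval $[t_0,\infty)$. Taking $t_0=t_1$ from Lemma 5 shows that the supremum over all $t\ge0$ has upper limit at most $\delta$. Let $\delta\to0$. ∎

## VI. Examples and Sharpness of the Assumptions

**Proposition 2.** *Consider identical alternating renewal disks, with independent $Y$ and $Z$ of finite mean, $Y+Z$ spread out, and $E[Z\log Z]<\infty$. Then (1) holds for all codes if and only if $E(Y-s)^+=o(1/\log s)$.*

*Proof.* The moment assumption gives $E(Z-s)^+=o(1/\log s)$. Also,
$$E(Y+Z-s)^+\le E(Y-s/2)^++E(Z-s/2)^+.$$
Sufficiency therefore follows from Proposition 1 and Theorem 3.

For necessity, note that a disk stays up throughout $[0,s]$ with probability $v(s)=\nu E(Y-s)^+$. Suppose that $v(s)\log s\ge a>0$ along a sequence $s\to\infty$. Use $n$-fold replication with $n=\lfloor\log s/(2\log(1/q))\rfloor$.

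By (4), $\tilde F(t)\to0$ for each fixed $t$, so $M\to\infty$. Lemma 2 gives $q^n=\tilde F(0)\le\gamma/\kappa$. Hence $\gamma s\ge\kappa\sqrt s$ and $\tilde F(s)\to1$. In the true system, one disk that stays up preserves the data. Thus $F(s)\le(1-v(s))^n\le e^{-nv(s)}$, which is bounded away from $1$. ∎

**Example 2 (the frequency of system failures is not enough).** Take an MDS code with $k=\lfloor np-x\sqrt n\rfloor$. For fixed $x$, the local limit theorem shows that $\Phi$ in (4) is of order $\sqrt n$. Applied to (3), it also shows that $\liminf_nM$ tends to infinity with $x$. If $x\to\infty$ slowly enough, then $M\to\infty$ and $\Phi\to\infty$. Entrances into $\mathcal A$ then occur in very large clusters, and (4) is useless for any fixed $t>0$. Theorem 3 still gives $F(t)\sim1-e^{-t/M}$ for log-mixing disks.

**Example 3 (steady state is needed).** Let all disks be new at time $0$, with exponential lifetimes and constant repair duration $\tau$. Take MDS codes whose rate tends to a number strictly between $e^{-\lambda\tau}$ and $p=1/(1+\lambda\tau)$. No repair finishes before time $\tau$, when the fraction of working disks is close to $e^{-\lambda\tau}$. Thus $F(\tau)\to1$. Yet (4) shows that $\tilde F(\tau)$ is exponentially small in $n$. By monotone coupling, starting the Markov model with all disks up only makes it smaller. Corollary 1 avoids this effect by using the peak failure intensity.

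## VII. Summary, Conclusions and Future Work

For independent disks in steady state, drawn from a fixed finite collection of log-mixing types, the mean lifetimes and mean repair durations determine the data loss probability of every sufficiently reliable system up to a small relative error. For MDS codes on identical disks, this justifies the estimate $1-e^{-t/M}$ with $M$ given by (3). Without mixing, Theorems 1 and 2 provide upper bounds that depend only on the means.

Several questions remain. We have not obtained a rate for the lower bound in Theorem 3, and the rate in (9) is only logarithmic in $M$. Theorem 3 implies that the time to data loss, divided by $M$, converges in distribution to an exponential variable, but we make no claim about its mean. The best constant in (2) lies between $e/(e-1)$ and $3.7$. Finally, shared repair bandwidth and the restarted repairs of [1] make the disks dependent, and they require a substitute for Lemma 1.

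## Appendix A: Proof of Lemma 2(ii)

The argument uses the principle that a nonnegative function with very small mean has most of its Fourier weight at high frequencies, as in [16]. We need the logarithmic Sobolev inequality for products of two-state chains [17, Lemma 3.2 and Theorem A.2]:
$$\alpha\,E\Big[f^2\log\frac{f^2}{\|f\|^2}\Big]\le\langle f,-\mathcal Lf\rangle .$$
For $f\ge0$, Jensen's inequality under the density $f^2/\|f\|^2$ then gives
$$\alpha\|f\|^2\log\frac{\|f\|^2}{(Ef)^2}\le\langle f,-\mathcal Lf\rangle. \tag{15}$$

Put $y=\gamma/\kappa_-\le1/(\kappa_-M)<1$. It suffices to prove $c\le9/(\alpha\log(1/y))$. If $\log(1/y)\le18$, this follows from $c\le1/\kappa_-\le1/(2\alpha)$. So assume $\log(1/y)>18$.

Let $f=(\kappa_--\mathcal L)^{-1}g$, which is nonnegative because $g$ is. By (7),
$$\hat f(S)=\frac{\gamma-\kappa_S}{\kappa_-+\kappa_S}\hat\psi(S).$$
For $S\ne\emptyset$, the multiplier has absolute value between $(1-y)/2$ and $1$. Hence
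$$Ef\le y,\qquad\langle f,-\mathcal Lf\rangle\le\gamma,\qquad\|f\|^2\ge\tfrac14(1-y)^2c\gamma .$$

If $\|f\|^2\ge y^{3/2}$, then (15) gives $\|f\|^2\le2\gamma/(\alpha\log(1/y))$. Otherwise $\|f\|^2<\gamma\sqrt y/\kappa_-$, and the same bound holds because $\sqrt y\log(1/y)\le1$. In both cases,
$$c\le\frac8{(1-y)^2\alpha\log(1/y)}\le\frac9{\alpha\log(1/y)}.\qquad∎$$

## Appendix B: Proof of Lemma 7

We use the following contraction theorem [18]. If any two values of a Markov kernel are within total variation distance $\eta$, then applying the kernel to two laws multiplies their relative entropy by at most $\eta$. The tensorization below is standard and goes back to [19].

Let $W_i$ be the path of disk $i$ on $[0,w]$, and $V_i$ its path on $[s,\infty)$. Under $Q=P(\cdot\,|\,\mathcal E)$, the $V_i$ are still generated independently from the $W_i$ by the original kernels. In particular, $V_{<i}$ and $V_i$ are conditionally independent given $W_{<i}$. The chain rule, convexity and contraction give, in that order,
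$$
\begin{aligned}
D(Q_V\|P_V)&=\sum_iE_Q\,D(Q_{V_i|V_{<i}}\|P_{V_i})\\
&\le\sum_iE_Q\,D(Q_{V_i|W_{<i}}\|P_{V_i})\\
&\le\eta(s)\sum_iE_Q\,D(Q_{W_i|W_{<i}}\|P_{W_i}).
\end{aligned}
$$
The last sum equals $D(Q_W\|P_W)=\log(1/P(\mathcal E))$. ∎

## Appendix C: Proof of Proposition 1

Completions of repairs are regeneration points. Put $\omega(x)=E(Y+Z-x)^+$, and choose $w>0$ such that $m=\min\{P(Y>w),P(Z>w)\}>0$. For $x\ge1$,
$$\sum_{j\ge0}P(Y+Z>x+j)\le\omega(x-1).$$

*Tail bounds.* Condition on the path over $[0,w]$, and consider the wait from $w$ to the next regeneration. If the path has a jump, the current period has age at most $w$. The wait then exceeds $x$ with probability at most $P(Y+Z>x)/m$. Otherwise the path is one of two constant paths, each of positive probability. The conditional tail is then at most a constant times the stationary tail $\nu\omega(x)$.

Next, start from a regeneration at time $0$, and let $\xi_s$ be the wait from $s$ to the next one. The renewal measure $U$ gives mass at most $U([0,1])$ to any unit interval. Decomposing by the last regeneration in $[0,s]$ gives $P(\xi_s>x)\le U([0,1])\,\omega(x-1)$.

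Thus all these waits have tails at most $C_0\,\omega(x-1)$, for one constant $C_0$.

*Coupling.* For a spread-out cycle law with finite mean, $\xi_s$ converges in total variation [20, Sec. VII.1]. Choose $L$ so that the laws of $\xi_s$ and $\xi_{s'}$ are within distance $1/2$ whenever $s,s'\ge L$.

Start two copies of the disk from any two paths on $[0,w]$, and run each to its next regeneration. Then proceed in rounds. If the current regeneration points are $S$ and $S'$, extend both copies to their first regenerations after $\max(S,S')+L$, coupling these two points maximally. They agree with probability at least $1/2$, and in that case we keep the copies together forever.

Round $j$ is reached with probability at most $2^{1-j}$. So the probability that any wait used in the construction exceeds $x$, including the two initial waits, is at most $6C_0\,\omega(x-1)$. The first $N$ rounds all fail with probability at most $2^{-N}$. Outside these two events, the copies agree from time $w+x+N(L+x)$ onward.

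Take $x=s^{1/3}+1$ and $N=\lfloor s^{1/3}\rfloor$. For large $s$, Definition 1 holds with
$$\eta(s)=6C_0\,\omega(s^{1/3})+2^{-\lfloor s^{1/3}\rfloor}=o(1/\log s).\qquad∎$$
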